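\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\av}[1]{\overline{#1}_N}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\REP}{\mathrm{REP}}
\newcommand{\DREP}{\mathrm{DREP}}
\newcommand{\e}{\mathrm{e}}

\title{Ratios of Sample Means by Dominated Convergence:\\
Short Proofs of the Gradient Asymptotics\\ in Importance-Weighted Variational Inference}
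\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimators in importance-weighted variational inference are built from a sample mean divided by a power of another, positive, sample mean. Daudel and Roueff determined the asymptotic bias and variance of such ratios under very weak moment conditions, by an analysis of Laplace transforms. We prove their theorem in full using the arithmetic--geometric mean inequality, the mean value theorem, the strong law of large numbers and dominated convergence. The proof rests on one explicit integrable random variable, which dominates every negative power of the denominator for all large sample sizes. We also give a short proof, with a sharper conclusion, of their second result, on the collapse of log-normal weights.
\end{abstract}

\section{Introduction}

Variational inference (VI) fits a latent variable model by maximizing a lower bound on its log-likelihood. Importance weighting tightens this bound by averaging over $N$ samples, as in the IWAE bound of \citet{burda} and the VR-IWAE bound of \citet{dbsd}. The two usual estimators of the gradient, called reparameterized (REP) and doubly-reparameterized (DREP), are then made of ratios $\av X/(\av W)^\mu$, where $\av X$ and $\av W$ are sample means and $W>0$.

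A formal Taylor expansion predicts the bias and variance of such a ratio. Justifying it is harder: the denominator can be close to zero, and it is not independent of the numerator. H\"older's inequality separates the two, but requires moments that play no role in the limit. The main theorem of \citet[Theorem~1]{dr} avoids these extra moments. Its proof writes the moments of the ratio as integrals of Laplace transforms, then bounds and expands the transforms through three lemmas and two propositions, each in several parts. We know of no other proof at this level of generality. This paper makes two contributions.

\begin{enumerate}
\item \textbf{A short proof of the theorem on ratios, with unchanged hypotheses.} We construct a random variable $D$ of mean $2$ that controls the denominator for all large $N$ and is independent of the first two observations. By symmetry, only these two observations need appear in the numerator. Every limit then follows by dominated convergence, and independence takes the place of H\"older's inequality.

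\item \textbf{A short proof of the result on weight collapse.} For log-normal weights whose variance grows quickly with $N$, we obtain the asymptotic mean and variance of the REP estimator. This recovers Theorem~5 of \citet{dr} and turns the upper bound of their Proposition~1 into an asymptotic equivalent.
\end{enumerate}

The two arguments are independent of each other, and the first is our main object. Results are stated in Section~\ref{sec:main}, and the appendix contains their complete proofs.

\section{Background}

Fix an observation $x$. Let $p_\theta(x,z)$ be a positive joint density with finite marginal $p_\theta(x)$, let $q_\phi(z|x)$ be a positive variational density, and set $w_{\theta,\phi}(z)=p_\theta(x,z)/q_\phi(z|x)$. We assume that $f(\varepsilon,\phi)\sim q_\phi(\cdot|x)$ for a noise variable $\varepsilon$ whose law is free of the parameters, that both densities are differentiable in $z$ and the parameters jointly, and that $f$ is differentiable in $\phi$. For a fixed $\alpha\in[0,1)$, put
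\[
w=w_{\theta,\phi}(f(\varepsilon,\phi)),\qquad W=w^{1-\alpha}.
\]
If $\av W$ is the mean of $N$ independent copies of $W$, the VR-IWAE bound is $(1-\alpha)^{-1}\E(\log\av W)$. Under suitable conditions it equals $\VR-\Gamma/(2N)+o(1/N)$ \citep{dbsd}, where
\begin{equation}\label{eq:VR}
\VR=\frac{\log\E(W)}{1-\alpha},\qquad
\Gamma=\frac1{1-\alpha}\left(\frac{\E(W^2)}{\E(W)^2}-1\right).
\end{equation}
The first quantity is the variational R\'enyi bound of \citet{li}. We shall not use this expansion, but the derivatives of $\VR$ and $\Gamma$ appear in the limits below.

\section{Analyzing the Gradient Estimators}\label{sec:main}

\subsection{Notation and Definitions}

For a random variable $Y$, we write $Y_1,Y_2,\dots$ for its values along the i.i.d.\ sample, $\av Y=N^{-1}\sum_{i=1}^NY_i$, $\|Y\|_p=\E(|Y|^p)^{1/p}$ and $\SNR[Y]=|\E(Y)|/\sqrt{\V(Y)}$. Given a coordinate $\psi$ of $(\theta,\phi)$, let
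\[
G=\partial_\psi\big[\log w_{\theta,\phi}(f(\varepsilon,\phi))\big],\qquad
H=\partial_{\psi'}\big[\log w_{\theta,\phi}(f(\varepsilon,\phi'))\big]\Big|_{\phi'=\phi},
\]
where $H$ is used only when $\psi$ is a coordinate of $\phi$.

\begin{defi}[\citealp{tucker,dbsd}]
The REP and DREP estimators are
\[
\REP_N=\frac{\av{WG}}{\av W},\qquad
\DREP_N=\alpha\,\frac{\av{WH}}{\av W}+\frac{1-\alpha}{N}\,\frac{\av{W^2H}}{(\av W)^2}.
\]
\end{defi}

\subsection{Main Result on the Moments of Ratios of Sample Means}\label{sec:ratios}

In this subsection $(X,W)$ is an arbitrary random pair. The following is Theorem~1 of \citet{dr}.

\begin{thm}\label{thm:main}
Let $(X_i,W_i)_{i\ge1}$ be independent copies of a pair $(X,W)\in\mathbb R\times\mathbb R_+$ such that $\E|X|<\infty$ and, for some $\eta>0$,
\begin{equation}\label{eq:small}
\sup_{u>0}\,u^{-\eta}\,\PP(W\le u)<\infty .
\end{equation}
Fix $\mu>0$ and set $R_N=\av X/(\av W)^\mu$, $m_X=\E(X)$ and $m_W=\E(W)\in(0,\infty]$. As $N\to\infty$:
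\begin{enumerate}
\item $\E(R_N)\to m_X/m_W^\mu$, which is read as $0$ if $m_W=\infty$.
\item If $W^2$ and $|X|W$ are integrable, then
\begin{equation}\label{eq:bias}
N\left(\E(R_N)-\frac{m_X}{m_W^\mu}\right)\to
\frac{\mu(\mu+1)\,m_X\V(W)}{2\,m_W^{\mu+2}}-\frac{\mu\,\Cov(X,W)}{m_W^{\mu+1}} .
\end{equation}
For $\mu=1$, it suffices that $W$ and $|m_WX-m_XW|\,W$ be integrable, with the limit written as $\E\big(W(m_XW-m_WX)\big)/m_W^3$.
\item If $X^2$ is integrable, then $\V(R_N)\to0$.
\item If $X^2$ and $W^2$ are integrable, then
\begin{equation}\label{eq:var}
N\,\V(R_N)\to\frac{\V(m_WX-\mu\,m_XW)}{m_W^{2\mu+2}} .
\end{equation}
For $\mu=1$, it suffices that $W$ and $(m_WX-m_XW)^2$ be integrable.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. It shows in particular that the moments of $R_N$ in each assertion are finite for large $N$. Assertions (i) and (iii) are immediate once $D$ has been constructed. For (ii) and (iv), we normalize $m_W=1$ and write $R_N-m_X$ as a sum of two terms of the form $\av Y g(\av W)$ with $Y$ centered. Deleting one weight from $\av W$ gives the mean of such a term, and deleting two gives its second moment.

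\paragraph{Assumptions.} Condition \eqref{eq:small} serves only to make $W$ positive with one finite negative moment. The hypotheses can be weakened at $\mu=1$ because the second of the two terms is then identically zero, so this case needs no separate argument.

\paragraph{Related work.} \citet{rainforth} and \citet{dbsd} treated the REP estimator, for which $\mu=1$, under higher moment assumptions. \citet{dtz} study score-function estimators, also with higher moments. For self-normalized importance sampling, \citet[Theorem~2.1]{djkw} prove the case $\mu=1$ of (ii) when $W$ has a negative moment and $|m_WX-m_XW|W$ has a moment of order greater than one. As we recall it, their argument also deletes a weight from the denominator and bounds negative moments of the remaining average. We claim no novelty for either step.

From \citet{dr} we keep the reduction by symmetry to one or two indices and the substitution $X-m_XW$. We do not use their main tool, the Laplace representation of negative powers, which they take from \citet{cressie}. Table~\ref{tab} compares the two proofs.

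Our other ingredients are classical. First and second differences in the observations belong to the tradition of \citet{hoeffding} and \citet{efron}. Bounding a negative moment of a mean by the arithmetic--geometric mean inequality is standard, and the series defining $D$ is a perpetuity \citep{vervaat}. What we add is their combination into an almost sure bound, uniform in $N$ and independent of the numerator, which costs no moment of $X$.

\begin{table}[ht]
\centering\small
\caption{The steps in the two proofs of Theorem~\ref{thm:main}}\label{tab}
\begin{tabular}{@{}p{3.3cm}p{6.9cm}p{4.9cm}@{}}
\toprule
Step & \citet[Appendix B]{dr} & This paper\\
\midrule
Small denominator & Decay of $\E(\e^{-tW})$, uniform bounds on its powers, integral formulas for the moments & One explicit series\\
Centered numerator & First-order and fractional expansions of $\E(X\e^{-tW})$ under the integral & Mean value theorem\\
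Bias of $(\av W)^{-\mu}$ & Second-order expansion of $\E(\e^{-tW/N})^N$, with a splitting of the integral & No separate step\\
Assembling the limits & Two variances and a covariance, then a second reduction for $\mu=1$ & One identity for every $\mu$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Asymptotics of the REP and DREP Estimators as $N\to\infty$}\label{sec:VI}

To express the limits of Theorem~\ref{thm:main} through $\VR$ and $\Gamma$, one has to differentiate under the expectation. For $s>0$, consider the following conditions.
\begin{description}
\item[$(\mathrm A_s)$] The variables $w^s$ and $w^sG$ are integrable, and $\partial_\psi\E(w^s)=s\,\E(w^sG)$.
\item[$(\mathrm A'_s)$] The coordinate $\psi$ belongs to $\phi$, $(\mathrm A_s)$ holds, and both sides of
\[
\E\big(w_{\theta,\phi}(f(\varepsilon,\phi'))^s\big)=\int w_{\theta,\phi}(z)^s\,q_{\phi'}(z|x)\,\mathrm dz
\]
can be differentiated in $\psi'$ at $\phi'=\phi$ under the integral sign, with integrable derivatives.
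\end{description}
The domination hypotheses in Appendix~A of \citet{dr} are the usual sufficient conditions for these interchanges.

\begin{coro}\label{cor}
Suppose that $W=w^{1-\alpha}$ satisfies \eqref{eq:small}, and let $N\to\infty$.
\begin{enumerate}
\item Under $(\mathrm A_{1-\alpha})$, $\E(\REP_N)\to\partial_\psi\VR$. If $(\mathrm A_{2-2\alpha})$ also holds, then
\[
\E(\REP_N)=\partial_\psi\VR-\frac{\partial_\psi\Gamma}{2N}+o(1/N).
\]
If furthermore $WG\in L^2$, then $N\,\V(\REP_N)\to\E\big(W^2(G-\partial_\psi\VR)^2\big)/m_W^2$.
\item If $\alpha\in(0,1)$, $(\mathrm A'_{1-\alpha})$ holds and $W,WH,W^2H\in L^2$, then
\[
\E(\DREP_N)\to\partial_\psi\VR,\qquad
N\,\V(\DREP_N)\to\E\big(W^2(\alpha H-\partial_\psi\VR)^2\big)/m_W^2 .
\]
\item If $\alpha=0$, $(\mathrm A'_2)$ holds and $W^2H\in L^2$, then
\[
N\,\E(\DREP_N)\to-\tfrac12\partial_\psi\Gamma,\qquad
N^3\,\V(\DREP_N)\to\V\big(m_WW^2H-2\,\E(W^2H)\,W\big)/m_W^6 .
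\]
\end{enumerate}
\end{coro}

These means and variances give Theorems~2--4 of \citet{dr}. The deduction from Theorem~\ref{thm:main} is theirs, and we recall it in Appendix~\ref{app:VI}.

\subsection{The REP Estimator under a Poor Variational Approximation}\label{sec:collapse}

Now let the model and its parameters depend on $N$, with $\alpha$ fixed. The quality of the approximation is measured by the Kullback--Leibler divergence $\KL=\log p_\theta(x)-\E(\log w)$.

\begin{thm}\label{thm:collapse}
Suppose that $(\log w,G)$ is a Gaussian vector with correlation $\rho$ and with $\sigma^2=\V(G)>0$. If $N\to\infty$ and $\log N=o(\KL)$, then
\[
\E(\REP_N)=\E(G)+\sigma\rho\big(\sqrt{2\log N}+o(1)\big),\qquad
\V(\REP_N)=\sigma^2\big(1-\rho^2+o(1)\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:collapse}. Since $\REP_1=G_1$, it follows that whenever $\limsup|\rho|<1$,
\begin{equation}\label{eq:ssnr}
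\SNR\big[\REP_N-\E(\REP_1)\big]=\frac{|\rho|\sqrt{2\log N}}{\sqrt{1-\rho^2}}\,(1+o(1)).
\end{equation}
If $\rho\sqrt{\log N}\to0$, it also follows that $\SNR[\REP_N]=\SNR[\REP_1](1+o(1))+o(1)$.

\paragraph{Related work.} \citet{dr} assume that $\log w$ is a Gaussian field in $(\theta,\phi)$. Then $(\log w,G)$ is Gaussian, because $G$ is an almost sure limit of difference quotients. The two consequences above therefore contain their Proposition~1, which bounds the left side of \eqref{eq:ssnr} by $O(|\rho|\sqrt{\log N})$, and their Theorem~5, which assumes $\rho\sqrt{\log N}=O(1)$. We keep their Gaussian decomposition of $G$. Their general bound on self-normalized averages is replaced by two standard devices for the random energy model of \citet{derrida}: convexity of the log-partition function and Gaussian integration by parts. Both can be found in \citet[Section~2]{chu}.

\section{Conclusion}

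Under \eqref{eq:small}, the bias and variance of $\av X/(\av W)^\mu$ can be computed by dominated convergence on the original probability space. The two limits behind the computation (Proposition~\ref{prop:key}) hold for a whole algebra of $C^1$ functions of $\av W$, so they also apply to normalizations other than powers. Unlike this argument, our proof of Theorem~\ref{thm:collapse} is tied to a particular distribution, and it leaves open the case of approximately log-normal weights raised by \citet{dr}.

\appendix

\section{Proofs for Section~\ref{sec:ratios}}\label{app:main}

Let $\cG$ be the set of $C^1$ functions $g$ on $(0,\infty)$ such that $|g(t)|+|g'(t)|\le K(1+t^{-r})$ for some $K,r>0$ and all $t>0$. It contains the constants and $t\mapsto t^{-\mu}$, and it is closed under sums and products. For $N\ge3$, set
\[
T_N=\frac1N\sum_{i=3}^NW_i .
\]
By \eqref{eq:small}, $W>0$ a.s. By the strong law of large numbers, $T_N$ and $\av W$ both tend to $m_W$ a.s., whether or not $m_W$ is finite.

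\subsection{Preliminary Lemma}

\begin{lem}\label{lem:D}
There is an integrable random variable $D$, depending only on $W_3,W_4,\dots$, with the following property. For each $g\in\cG$ there are constants $C$ and $N_0$ such that
\begin{equation}\label{eq:dom}
|g(t)|+|g'(t)|\le CD\qquad\text{for all $N\ge N_0$ and all $t\ge T_N$.}
\end{equation}
\end{lem}

\begin{proof}
Let $\kappa=\eta/2$. By \eqref{eq:small}, $\PP(W^{-\kappa}\ge t)=O(t^{-2})$, so $W^{-\kappa}$ is integrable. Choose $c>0$ with $\E((c/W)^\kappa)=1/2$ and define
\[
D=1+\sum_{n\ge3}\ \prod_{i=3}^n\Big(\frac c{W_i}\Big)^{\kappa},
\qquad\text{so that}\qquad \E(D)=1+\tfrac12+\tfrac14+\dots=2 .
\]
For $N\ge3$, the number $3T_N$ is at least the arithmetic mean of $W_3,\dots,W_N$, hence at least their geometric mean. So whenever $0<r\le\kappa(N-2)$,
\[
\Big(\frac c{3T_N}\Big)^r\le1+\Big(\frac c{3T_N}\Big)^{\kappa(N-2)}
\le1+\prod_{i=3}^N\Big(\frac c{W_i}\Big)^{\kappa}\le D .
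\]
As $D\ge1$, this gives \eqref{eq:dom} with $C=K(1+(3/c)^r)$ and $N_0=2+r/\kappa$.
\end{proof}

From now on, $N$ is large enough for \eqref{eq:dom} to hold for the functions at hand. By independence, the product of $D$ with any integrable function of $(X_1,W_1,X_2,W_2)$ is integrable. This justifies all the expectations and dominating functions below.

\subsection{Key Special Case: a Centered Numerator}

\begin{prop}\label{prop:key}
Suppose that $m_W=1$. Let $g\in\cG$, and let $Y$ be an integrable function of $(X,W)$ with $\E(Y)=0$.
\begin{enumerate}[label=(\alph*)]
\item If $\E(|Y|W)<\infty$, then $N\,\E\big(\av Y\,g(\av W)\big)\to g'(1)\,\E(YW)$.
\item If $\E(Y^2)<\infty$, then $N\,\E\big((\av Y)^2g(\av W)\big)\to g(1)\,\E(Y^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
Consider the effect on $g$ of the first weight, with and without the second:
\[
\Delta_N=g\Big(T_N+\frac{W_1+W_2}N\Big)-g\Big(T_N+\frac{W_2}N\Big),\qquad
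\widetilde\Delta_N=g\Big(T_N+\frac{W_1}N\Big)-g(T_N).
\]
By the mean value theorem, each of $N\Delta_N$ and $N\widetilde\Delta_N$ equals $W_1$ times a value of $g'$ on $[T_N,\av W]$. Hence
\begin{equation}\label{eq:mvt}
\text{$N\Delta_N$ and $N\widetilde\Delta_N$ tend a.s.\ to $W_1g'(1)$ and are at most $CDW_1$ in absolute value.}
\end{equation}

(a) The variable $Y_1$ is centered and independent of the term subtracted in $\Delta_N$. By symmetry, \eqref{eq:mvt} and dominated convergence,
\[
N\,\E\big(\av Y\,g(\av W)\big)=N\,\E\big(Y_1\,g(\av W)\big)=\E(Y_1\,N\Delta_N)\to g'(1)\,\E(YW).
\]

(b) The difference $\Delta_N-\widetilde\Delta_N$ consists of $g(\av W)$ and three other terms. Each of these omits the first or the second observation, so its product with $Y_1Y_2$ has mean zero. Expanding the square and using symmetry,
\[
N\,\E\big((\av Y)^2g(\av W)\big)=\E\big(Y_1^2\,g(\av W)\big)+(N-1)\,\E\big(Y_1Y_2(\Delta_N-\widetilde\Delta_N)\big).
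\]
The first term tends to $g(1)\E(Y^2)$, its integrand being dominated by $CDY_1^2$. For the second, \eqref{eq:mvt} shows that $N|\Delta_N-\widetilde\Delta_N|$ tends to $0$ a.s.\ and is at most $2CDW_1$. Since $\Delta_N-\widetilde\Delta_N$ is symmetric in $W_1$ and $W_2$, the bound $2CDW_2$ holds too. Therefore
\[
N\,\big|Y_1Y_2(\Delta_N-\widetilde\Delta_N)\big|\le 2CD\,|Y_1Y_2|\min(W_1,W_2)\le CD\,(Y_1^2W_2+Y_2^2W_1).
\]
The right side is integrable by independence, so the second term tends to $0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of (i) and (iii).} Take $p=1$ for (i) and $p=2$ for (iii), and let $g(t)=t^{-\mu}-m_W^{-\mu}$. Then $g(\av W)\to0$ a.s., and $|X_1g(\av W)|^p\le CD|X_1|^p$ by Lemma~\ref{lem:D} applied to $g^p$. The triangle inequality, symmetry and dominated convergence give
\[
\big\|R_N-m_W^{-\mu}\av X\big\|_p=\big\|\av X\,g(\av W)\big\|_p\le\big\|X_1\,g(\av W)\big\|_p\to0 .
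\]
Both assertions follow, because $\av X$ has mean $m_X$ and, when $p=2$, variance $\V(X)/N$.

\paragraph{A decomposition.} In (ii) and (iv), $m_W$ is finite, and the statements are unchanged by a rescaling of $W$. We may thus assume that $m_W=1$. Now let $g(t)=t^{-\mu}$ and
\[
h(t)=(1-\mu)\int_0^1(1-s+st)^{-\mu}\,\mathrm ds,\qquad\text{so that}\qquad(t-1)\,h(t)=t^{1-\mu}-1 .
\]
Differentiating under the integral and using $1-s+st\ge\min(1,t)$, we see that $h\in\cG$, with $h(1)=1-\mu$ and $h'(1)=\mu(\mu-1)/2$. The variables $A=X-m_XW$ and $B=m_X(W-1)$ are centered, and
\begin{equation}\label{eq:dec}
R_N-m_X=\av A\,g(\av W)+\av B\,h(\av W).
\end{equation}
When $\mu=1$, $h$ vanishes and we take $B=0$ instead. With this convention, either set of hypotheses in (ii) makes $AW$ and $BW$ integrable, and either set in (iv) makes $A^2$ and $B^2$ integrable.

\paragraph{Proof of (ii).} Proposition~\ref{prop:key}(a), applied to both terms of \eqref{eq:dec}, gives
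\[
N\big(\E(R_N)-m_X\big)\to-\mu\,\E(AW)+\tfrac12\mu(\mu-1)\,\E(BW).
\]
For $\mu=1$, this is $\E(W(m_XW-X))$, as claimed. Under the first set of hypotheses, substituting $\E(AW)=\Cov(X,W)-m_X\V(W)$ and, if $\mu\ne1$, $\E(BW)=m_X\V(W)$ gives \eqref{eq:bias}.

\paragraph{Proof of (iv).} Let $L=A+(1-\mu)B$, which equals $X-\mu\,m_XW$ up to an additive constant. By \eqref{eq:dec},
\[
R_N-m_X-\av L=\av A\,\big(g(\av W)-g(1)\big)+\av B\,\big(h(\av W)-h(1)\big).
\]
The functions $(g-g(1))^2$ and $(h-h(1))^2$ belong to $\cG$ and vanish at $1$. By Proposition~\ref{prop:key}(b), both terms on the right have $L^2$ norm $o(N^{-1/2})$. The standard deviations of $R_N$ and $\av L$ therefore differ by $o(N^{-1/2})$. Since $N\,\V(\av L)=\V(L)$, we obtain \eqref{eq:var}. \qed

\section{Proofs for Section~\ref{sec:VI}}\label{app:VI}

\begin{proof}[Proof of Corollary~\ref{cor}]
Differentiating \eqref{eq:VR} under $(\mathrm A_{1-\alpha})$ and, for $\Gamma$, also $(\mathrm A_{2-2\alpha})$, we get
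\[
\partial_\psi\VR=\frac{\E(WG)}{m_W},\qquad
\frac12\,\partial_\psi\Gamma=\frac{m_W\E(W^2G)-\E(WG)\,\E(W^2)}{m_W^3}.
\]
So (i) is Theorem~\ref{thm:main} with $X=WG$ and $\mu=1$.

By the chain rule, $H-G$ is the score $\partial_\psi\log q_\phi(z|x)$ evaluated at $z=f(\varepsilon,\phi)$. Condition $(\mathrm A'_s)$ thus gives $s\,\E(w^sH)=\E(w^s(H-G))$, that is, $\E(w^sG)=(1-s)\,\E(w^sH)$.

For (ii), the choice $s=1-\alpha$ yields $\partial_\psi\VR=\alpha\,\E(WH)/m_W$. The second term of $\DREP_N$ has $L^2$ norm $O(1/N)$, by Theorem~\ref{thm:main}(i) and (iii) with $X=W^2H$ and $\mu=2$. It affects neither limit, and we conclude by applying the theorem to the first term, with $X=\alpha WH$ and $\mu=1$.

For (iii), $m_W=p_\theta(x)$ does not depend on $\phi$, so the choice $s=2$ yields $\partial_\psi\Gamma=-2\,\E(W^2H)/m_W^2$. It remains to apply Theorem~\ref{thm:main}(i) and (iv) to $N\,\DREP_N$, with $X=W^2H$ and $\mu=2$.
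\end{proof}

\section{Proofs for Section~\ref{sec:collapse}}\label{app:collapse}

\subsection{Preliminary Lemma}

\begin{lem}\label{lem:gauss}
Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, and set
\[
\tau=\sqrt{2\log N},\qquad \pi_j=\frac{\e^{\beta\xi_j}}{\sum_k\e^{\beta\xi_k}},\qquad S=\sum_j\pi_j\xi_j .
\]
If $N\to\infty$ and $\beta/\tau\to\infty$, then $\|S-\tau\|_2\to0$ and $\E(\sum_j\pi_j^2)\to1$.
\end{lem}

\begin{proof}
We first check the classical fact that $M=\max_j\xi_j$ satisfies $\|M-\tau\|_2\to0$. For $t>0$,
\[
\PP(M>\tau+t)\le N\e^{-(\tau+t)^2/2}\le\e^{-\tau t},
\]
so $\E((M-\tau)_+^2)\le2/\tau^2$. Next fix $t>0$ and let $\varphi$ be the standard normal density. Once $\tau\ge2t$, we have $N\,\PP(\xi_1>\tau-2t)\ge Nt\varphi(\tau-t)=t\varphi(t)\e^{\tau t}$, so $\PP(M\le\tau-2t)\le\exp(-t\varphi(t)\e^{\tau t})$. Since $M\ge\xi_1$, the Cauchy--Schwarz inequality gives
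\[
\E\big((\tau-M)_+^2\big)\le4t^2+\|\tau-\xi_1\|_4^2\;\PP(M\le\tau-2t)^{1/2}=4t^2+o(1).
\]
As $t$ is arbitrary, the fact follows.

Now let $Q=\e^{-\tau^2}\sum_j\e^{\tau\xi_j}$, which has mean $1$. By Jensen's inequality,
\[
\e^{-(\beta-\tau)S}\le\sum_j\pi_j\,\e^{-(\beta-\tau)\xi_j}\le Q\,\e^{\tau^2-\beta M},
\]
so $(\beta-\tau)(\tau-S)\le\beta(\tau-M)+\log Q$. Combining this with $S\le M$ and $\log Q\le\sqrt Q$, we obtain for $\beta>\tau$
\[
\|S-\tau\|_2\le\frac{\beta\,\|M-\tau\|_2+1}{\beta-\tau}\to0 .
\]
Finally, Gaussian integration by parts gives $\E(\xi_j\pi_j)=\beta\,\E(\pi_j-\pi_j^2)$. Summing over $j$ yields $1-\E(\sum_j\pi_j^2)=\E(S)/\beta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

The weight $w$ is log-normal with mean $p_\theta(x)$, so $\V(\log w)=2\,\KL$. Let $\xi_j$ be the standardized value of $\log w_j$. Then $G_j=\E(G)+\sigma\rho\,\xi_j+\zeta_j$, where the $\zeta_j$ are i.i.d., centered, of variance $\sigma^2(1-\rho^2)$ and independent of $(\xi_1,\dots,\xi_N)$. With $\beta=(1-\alpha)\sqrt{2\,\KL}$ and the notation of Lemma~\ref{lem:gauss},
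\[
\REP_N=\E(G)+\sigma\rho\,S+\sum_j\pi_j\zeta_j .
\]
Conditioning on $(\xi_1,\dots,\xi_N)$ gives
\[
\E(\REP_N)=\E(G)+\sigma\rho\,\E(S),\qquad
\V(\REP_N)=\sigma^2\rho^2\,\V(S)+\sigma^2(1-\rho^2)\,\E\Big(\sum_j\pi_j^2\Big).
\]
The hypothesis $\log N=o(\KL)$ means that $\beta/\tau\to\infty$, so Lemma~\ref{lem:gauss} completes the proof. \qed

\end{document}
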